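\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Model Predictive Control of Non-Holonomic Vehicles:\\ How Often and by How Much Quadratic Costs Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model predictive control (MPC) with quadratic costs is known to leave non-holonomic vehicles standing still at certain initial states near the setpoint.
This paper determines the extent of this failure for smooth driftless systems of at most linear growth.
The controller works in continuous time, uses global minimizers, and has no terminal ingredients or state constraints. Its inputs lie in a closed convex neighborhood of zero.
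The known sufficient condition for the loss of asymptotic stability is shown to be necessary as well.
If the system is underactuated and its input vector fields are linearly independent at the setpoint, the closed loop misses the setpoint from almost every initial state, for all positive definite weights, horizons, and sampling times.
If the system is also bracket generating, with degree of non-holonomy $r$ at the setpoint, the worst steady-state offset over a ball of initial states around the setpoint is $(\kappa+o(1))\,T^{-r/(2r-2)}$ as the horizon $T$ grows.
The constant $\kappa>0$ is characterized through the nilpotent approximation and is computed explicitly for the unicycle.
The orders are $T^{-1}$ for the unicycle, $T^{-3/4}$ for the kinematic car and the one-trailer system, and $T^{-2/3}$ for the two-trailer system.
\end{abstract}

\section{Introduction}

Parking a car, docking a mobile robot, and reversing a trailer into a bay are all setpoint problems for non-holonomic vehicles.
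Model predictive control (MPC) is attractive for such tasks because it handles input constraints directly and needs little more than a model and a cost function.
The default choice is a quadratic cost, together with a prediction horizon that is enlarged until the result is satisfactory.
For non-holonomic vehicles, whose linearization is not stabilizable, this recipe can fail.
An engineer deciding whether to abandon it needs to know how frequent the failure is and how large an error it causes.

The failure was discovered by M\"uller and Worthmann~\cite{MW17}.
They proved that, for the unicycle and any horizon, there are states arbitrarily close to the setpoint at which standing still is optimal.
Coron, Gr\"une, and Worthmann~\cite[Prop.~1]{CGW20} showed the same for the unicycle's homogeneous approximation.
The most general result of this kind appears to be that of Rosenfelder, Ebel, Krauspenhaar, and Eberhard~\cite[Thm.~1]{REKE22}.
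For a system $\dot x=G(x)u$ with state weight $Q$, it shows that asymptotic stability is lost if $x\tran QG(x)=0$ has non-zero solutions arbitrarily close to the origin.
This hypothesis is then checked vehicle by vehicle.
Work on remedies has produced stabilizing non-quadratic costs~\cite{WMZ16,CGW20,REKE22}, most recently in the systematic design of Krendelsberger et al.~\cite{KKB26}.
However, these results leave much of the quadratic case open.
The stationary states found for the vehicles lie on a lower-dimensional submanifold, so the controller might still succeed from almost every state.
Moreover, practical stability results such as the discrete-time ones in~\cite{GMTT05} bound the remaining error only from above.

This paper strengthens~\cite[Thm.~1]{REKE22} in three ways, for smooth systems of at most linear growth with inputs in a closed convex neighborhood of zero.
First, the condition of that theorem is shown to be necessary and sufficient for the loss of asymptotic stability (Theorem~\ref{thm:criterion}).
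It holds automatically for underactuated systems whose input vector fields are independent at the setpoint.
Secondly, for all such systems, the closed loop fails to converge to the setpoint from almost every initial state in the whole state space (Theorem~\ref{thm:ae}).
Thirdly, if these systems also satisfy the Lie algebra rank condition, the worst steady-state offset over a ball around the setpoint is asymptotic to $\kappa\,T^{-r/(2r-2)}$, where $r$ is the degree of non-holonomy at the setpoint (Theorem~\ref{thm:offset}).
In fact, the rescaled set of closed-loop equilibria in that ball converges to a convex set determined by the nilpotent approximation.
The setpoint need not be a regular point.

The proofs draw on several established ideas.
The descent argument of Lemma~\ref{lem:descent} adapts~\cite[Rem.~2(ii)]{CGW20}.
The exchange of trajectory tails in Lemma~\ref{lem:null} is in the spirit of Mather's shortening lemma~\cite[Ch.~8]{Vil09}, and absolute continuity of optimal flows is familiar from mean field games, see, e.g.,~\cite{MMMT18}.
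The cone argument in Theorem~\ref{thm:ae} comes from invariant manifold theory~\cite{HPS77}.
Privileged coordinates and nilpotent approximations~\cite{Bel96,Jean14} were used in~\cite{REKE22} to design costs. Here they serve to analyze the quadratic one.

Section~\ref{sec:loop} describes the closed loop and proves the stability criterion, and Section~\ref{sec:ae} establishes failure from almost every state.
Section~\ref{sec:approx} prepares an approximation that remains accurate over arbitrarily long horizons.
It yields the offset in Section~\ref{sec:offset}, which Section~\ref{sec:vehicles} specializes to four vehicles.

\section{Quadratic costs and the closed loop of driftless systems}\label{sec:loop}

Consider the system
\begin{equation}\label{eq:system}
\dot x=G(x)u=\sum_{i=1}^m X_i(x)u_i,\qquad x\in\R^n,\quad u\in\mathcal U\subset\R^m,
\end{equation}
with the origin as setpoint. The following assumption holds throughout.
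\begin{itemize}
\item[(A1)] $G$ is $C^\infty$ and $\|G(x)\|\le c_G(1+|x|)$. The set $\mathcal U$ is closed and convex with $0$ in its interior. The weights $Q$ and $R$ are symmetric and positive definite.
\end{itemize}
Two further assumptions are used where stated.
\begin{itemize}
\item[(A2)] $\operatorname{rank}G(0)=m<n$.
\item[(A3)] The $X_i$ and their iterated Lie brackets span $\R^n$ at every point (Lie algebra rank condition).
\end{itemize}
Write $|x|_Q^2=x\tran Qx$ and $|u|_R^2=u\tran Ru$. The optimal control problem (OCP) with horizon $T$ is
\begin{equation}\label{eq:ocp}
V_T(x_0)=\min_{u\in L^2([0,T],\mathcal U)}J_T(x_0,u),\qquad
J_T(x_0,u)=\int_0^T\big(|x|_Q^2+|u|_R^2\big)\dd t,
\end{equation}
where $x$ solves~\eqref{eq:system} with $x(0)=x_0$.
Given a sampling time $\delta\in(0,T]$, the controller solves the OCP for the current state at each time $k\delta$ and applies the first $\delta$ time units of a minimizer.
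A \emph{closed-loop trajectory} is any trajectory obtained in this way, with arbitrary choices among minimizers.
Stability statements refer to all of them.

Two sets govern the closed loop, namely
\[
\Sigma=\{x:\ x\tran QG(x)=0\},\qquad
\mathcal E_T=\{x:\ V_T(x)=T|x|_Q^2\}.
\]
The first appears in~\cite{REKE22}. The second consists of the states at which standing still is optimal, i.e., of the closed-loop equilibria.

Replacing $x$ by $Q^{1/2}x$ and $u$ by $R^{1/2}u$ preserves all assumptions. Hence, \emph{all proofs and auxiliary formulas in Sections~\ref{sec:loop}--\ref{sec:offset} take $Q=I$ and $R=I$}.

Some standard facts about~\eqref{eq:ocp} are needed.
Minimizers exist because minimizing sequences are bounded in $L^2$, the admissible set is weakly closed, and weak convergence of inputs implies uniform convergence of states.
To an input $u$, associate the state $x$ and the adjoint $p$ given by
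\begin{equation}\label{eq:adjoint}
\dot x=G(x)u,\qquad \dot p=-x-\sum_i u_i\,DX_i(x)\tran p,\qquad p(T)=0 .
\end{equation}
By Gronwall's inequality, for fixed $T$, the map $(x_0,u)\mapsto(x,p)$ is bounded and Lipschitz from bounded subsets of $\R^n\times L^2$ into the continuous functions.
The gradients of the cost are
\begin{equation}\label{eq:gradients}
\nabla_{x_0}J_T=2p(0),\qquad \nabla_uJ_T=2\big(u+G(x)\tran p\big),
\end{equation}
so they are bounded and Lipschitz on bounded sets, too.
Since minimizers satisfy $\|u\|_{L^2}^2\le T|x_0|^2$, the function $V_T$ is continuous and $\mathcal E_T$ is closed.
With $\Pi$ the Euclidean projection onto $\mathcal U$, every minimizer satisfies
\begin{equation}\label{eq:projection}
u=\Pi\big(-G(x)\tran p\big)
\end{equation}
and is therefore continuous.
Finally, let $\gamma=\max_{|x|\le1}\|G(x)\|$. In the unit ball, $\frac{\mathrm d}{\mathrm dt}|x|^2\le\gamma(|x|^2+|u|^2)$. Thus
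\begin{equation}\label{eq:confine}
\max_{t\in[0,T]}|x(t)|^2\le|x_0|^2+\gamma J_T(x_0,u)
\end{equation}
whenever the right-hand side is less than one.

The first lemma is a quantitative version of~\cite[Thm.~1]{REKE22}.

\begin{lem}\label{lem:rest}
Assume (A1). Then $\mathcal E_T\subset\Sigma$. Conversely, there is $c>0$, independent of $T$, such that $u\equiv0$ is the unique minimizer for every $x_0\in\Sigma$ with $|x_0|_Q\le c/(1+T)$.
\end{lem}

\begin{proof}
If $u\equiv0$ is optimal, then $p(t)=(T-t)x_0$. Since $0$ is interior to $\mathcal U$, Equation~\eqref{eq:projection} gives $G(x_0)\tran x_0=0$.

Let $L$ be a Lipschitz constant of $G$ on the unit ball. Choose $c$ such that $|x_0|\le c/(1+T)$ implies $(1+\gamma T)|x_0|^2<1$ and $TL|x_0|<1$.
Let such an $x_0$ lie in $\Sigma$, and suppose that $J_T(x_0,u)\le T|x_0|^2$. By~\eqref{eq:confine}, the state stays in the unit ball, so
\[
\big|x_0\tran(x(t)-x_0)\big|=\Big|\int_0^t x_0\tran\big(G(x)-G(x_0)\big)u\dd s\Big|
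\le\frac{L|x_0|}{2}\int_0^T\big(|x-x_0|^2+|u|^2\big)\dd s .
\]
Expanding $|x|^2$ around $x_0$ gives
\[
0\ge J_T(x_0,u)-T|x_0|^2\ge\big(1-TL|x_0|\big)\int_0^T\big(|x-x_0|^2+|u|^2\big)\dd t ,
\]
and hence $u\equiv0$.
\end{proof}

The next lemma shows that the equilibria account for the entire long-term behavior, however short the horizon is.

\begin{lem}\label{lem:descent}
Assume (A1) and let $0<\delta\le T$. The origin is Lyapunov stable for the closed loop. Every closed-loop trajectory is bounded, its accumulation points as $t\to\infty$ lie in $\mathcal E_T$, and its \emph{offset} $\lim_{t\to\infty}|x(t)|_Q$ exists and is at most $|x(0)|_Q$.
\end{lem}

\begin{proof}
Let $(x,u)$ be optimal for~\eqref{eq:ocp}, and let $t_*$ minimize $|x(t)|$. Switching the input off after $t_*$ would strictly reduce the cost unless it already vanishes there. Hence, the end point $e=x(T)$ satisfies
\begin{equation}\label{eq:endpoint}
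|e|=\min_{t\in[0,T]}|x(t)|,\qquad T|e|^2\le V_T(x_0)\le T|x_0|^2 .
\end{equation}
Along a closed-loop trajectory, put $x_k=x(k\delta)$, and let $(x^k,u^k)$ be the optimal prediction from $x_k$, with end point $e_k$.
Following its tail and then resting at $e_k$ gives
\begin{equation}\label{eq:descent}
V_T(x_{k+1})\le V_T(x_k)-\int_0^\delta\big(|x^k|^2-|e_k|^2+|u^k|^2\big)\dd t .
\end{equation}
By~\eqref{eq:endpoint}, $|x^k|\ge|e_k|$, so $V_T(x_k)$ is non-increasing.
Therefore, $|e_k|\le|x_0|$ and $\|u^k\|_{L^1}\le T|x_0|$.
Gronwall's inequality, applied backward from $e_k$, yields
\[
1+|x^k(t)|\le(1+|x_0|)\exp(c_GT|x_0|),
\]
which proves boundedness and stability.

The integrals in~\eqref{eq:descent} tend to zero. Thus $u^k\to0$ in $L^2(0,\delta)$, then $x^k-x_k\to0$ uniformly on $[0,\delta]$, and then $|x_k|^2-|e_k|^2\to0$.
Now~\eqref{eq:endpoint} gives $V_T(x_k)-T|x_k|^2\to0$.
The remaining claims follow from the continuity of $V_T$ and the monotonicity of $V_T(x_k)$.
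\end{proof}

\begin{thm}\label{thm:criterion}
Assume (A1) and let $0<\delta\le T$. The origin is locally asymptotically stable for the closed loop if and only if it is an isolated point of $\Sigma$. If $\Sigma=\{0\}$, it is globally asymptotically stable. Under (A2), it is never an isolated point of $\Sigma$.
\end{thm}

\begin{proof}
If the origin is not isolated in $\Sigma$, Lemma~\ref{lem:rest} provides non-zero equilibria arbitrarily close to it.
If $\Sigma\cap\{|x|\le M\}=\{0\}$, the two lemmas show that all closed-loop trajectories with $|x(0)|\le M$ converge to the origin, which is stable.
Under (A2), the map $x\mapsto G(x)\tran x$ has the surjective derivative $G(0)\tran$ at the origin, so $\Sigma$ is locally a manifold of dimension $n-m\ge1$.
\end{proof}

Hence, no vehicle-specific verification is needed under (A2).
The rank condition cannot be dropped, even for controllable, underactuated systems.
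For $X_1=(1,1,1)\tran$, $X_2=\operatorname{diag}(1,2,3)\,x$, and $Q=I$, Assumption (A3) holds and $\Sigma=\{0\}$, so quadratic costs stabilize the origin globally for every horizon.

\section{Failure from almost every initial state}\label{sec:ae}

So far, failure has been shown only on $\Sigma$.
Passing to almost all states requires some care, since far from the origin minimizers can be non-unique, the feedback can be discontinuous, and constraints can be active.
The following lemma shows that, nevertheless, one MPC step cannot compress a set of positive volume into a null set.

\begin{lem}\label{lem:null}
Assume (A1), let $0<\delta\le T$, and let $\mathcal N\subset\R^n$ be a Lebesgue null set. Then the initial states for which some optimal trajectory of~\eqref{eq:ocp} satisfies $x(\delta)\in\mathcal N$ form a null set.
\end{lem}

\begin{proof}
It suffices to treat a Borel set $\mathcal N$ and initial states with $|x_0|\le M$. Constants $C$ in this proof may depend on $M$ and $T$.
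Let $\mathcal P$ be the set of end points of optimal trajectories with $|x_0|\le M$.
Inserting~\eqref{eq:projection} into~\eqref{eq:adjoint} gives a locally Lipschitz differential equation for $(x,p)$, called the optimality system below, with terminal value $(e,0)$.
Its solutions in question are uniformly bounded.
Thus $e\in\mathcal P$ determines $(x,p,u)$, with Lipschitz dependence in the supremum norm.
Together with the continuity of $V_T$, this shows that $\mathcal P$ is compact.
Define the Lipschitz maps $a(e)=x(0)$ and $b(e)=x(\delta)$ on $\mathcal P$. The main step is the estimate
\begin{equation}\label{eq:exchange}
|a(e)-a(e')|^2\le C\,|b(e)-b(e')|\,|e-e'|,\qquad e,e'\in\mathcal P .
\end{equation}

Let $u,u'$ be the minimizers belonging to $e,e'$, and put $\beta=|b(e)-b(e')|\,|e-e'|$.
Let $\tilde u$ equal $u$ on $[0,\delta)$ and $u'$ on $[\delta,T]$. Consider
\[
\psi(v)=J_{T-\delta}\big(v,u'(\delta+\cdot)\big)-J_{T-\delta}\big(v,u(\delta+\cdot)\big).
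\]
The tail of $u'$ is optimal from $b(e')$, so $\psi(b(e'))\le0$.
By~\eqref{eq:gradients}, $|\nabla\psi|\le C\|u-u'\|_{L^2}\le C|e-e'|$ on a ball containing $b(\mathcal P)$. Hence,
\begin{equation}\label{eq:nearopt}
J_T(a(e),\tilde u)-V_T(a(e))=\psi(b(e))\le C\beta .
\end{equation}
Let $(\tilde x,\tilde p)$ solve~\eqref{eq:adjoint} for $\tilde u$ with $\tilde x(0)=a(e)$, and put $\bar u=\Pi(-G(\tilde x)\tran\tilde p)$.
The variational inequality of the projection gives
\[
\big(\tilde u+G(\tilde x)\tran\tilde p\big)\tran(\bar u-\tilde u)\le-|\bar u-\tilde u|^2 .
\]
Since $\mathcal U$ is convex and $\nabla_uJ_T$ is Lipschitz, it follows for $s\in[0,1]$ that
\[
V_T(a(e))\le J_T\big(a(e),\tilde u+s(\bar u-\tilde u)\big)\le J_T(a(e),\tilde u)-(2s-Cs^2)\|\bar u-\tilde u\|_{L^2}^2 .
\]
A fixed small $s$ and~\eqref{eq:nearopt} yield $\|\bar u-\tilde u\|_{L^2}\le C\sqrt\beta$.
Thus $(\tilde x,\tilde p)$ solves the optimality system up to a defect of $L^1$-norm at most $C\sqrt\beta$.
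Its terminal value satisfies $\tilde p(T)=0$ and $|\tilde x(T)-e'|\le C|b(e)-b(e')|\le C\sqrt\beta$, where the last step uses that $b$ is Lipschitz.
Comparing it backward in time with the solution ending at $(e',0)$ gives $|a(e)-a(e')|\le C\sqrt\beta$, which is~\eqref{eq:exchange}.

Extend $a$ and $b$ to Lipschitz maps on $\R^n$, and let $\mathcal A=\mathcal P\cap b^{-1}(\mathcal N)$.
The area formula~\cite[Sec.~3.3]{EG92} states that
\[
\int_{\mathcal A}|\det Df|\dd e=\int_{\R^n}\#\big(\mathcal A\cap f^{-1}(v)\big)\dd v
\]
for every Lipschitz map $f:\R^n\to\R^n$. For $f=b$, it shows that $\det Db=0$ almost everywhere on $\mathcal A$.
Almost every $e\in\mathcal A$ is a density point of $\mathcal A$ at which $a$ and $b$ are differentiable.
At such a point, every vector $v$ is a limit of quotients $(e_k-e)/s_k$ with $e_k\in\mathcal A$ and $s_k\downarrow0$.
Hence,~\eqref{eq:exchange} gives $|Da(e)v|^2\le C|Db(e)v|\,|v|$, so that $\ker Db(e)\subset\ker Da(e)$.
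Therefore, $\det Da=0$ almost everywhere on $\mathcal A$, and the area formula for $f=a$ shows that $a(\mathcal A)$ is a null set.
\end{proof}

It remains to show that, near the origin, only a thin set of states is attracted to it.

\begin{thm}\label{thm:ae}
Assume (A1) and (A2), and let $0<\delta\le T$. Then, for Lebesgue almost every $x_0\in\R^n$, every closed-loop trajectory starting at $x_0$ satisfies $\lim_{t\to\infty}|x(t)|_Q>0$.
\end{thm}

\begin{proof}
For small $e$, solve the optimality system backward from $(e,0)$, and again write $a(e)=x(0)$ and $b(e)=x(\delta)$.
These maps are smooth because $\Pi$ is the identity near zero.
With $\Gamma=(G(0)G(0)\tran)^{1/2}$, the linearized optimality system is $\dot x=-\Gamma^2p$, $\dot p=-x$. Hence,
\[
Da(0)=\cosh(T\Gamma),\qquad Db(0)=\cosh((T-\delta)\Gamma).
\]
In particular, $a$ is a local diffeomorphism.
Optimal end points satisfy $|e|\le|x_0|$ by~\eqref{eq:endpoint}. Thus, near the origin, the minimizer is unique and one MPC step is the smooth map $F=b\circ a^{-1}$.

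Rotate the state space so that $G(0)=\left[\begin{smallmatrix}B_0\\0\end{smallmatrix}\right]$ with $B_0$ invertible. Put
\[
\xi=B_0^{-\mathsf T}G(x)\tran x,\qquad y=(x_{m+1},\dots,x_n).
\]
Then $(\xi,y)=x+O(|x|^2)$ are local coordinates with $\Sigma=\{\xi=0\}$, and
\[
F(\xi,y)=(A\xi,y)+N(\xi,y),\qquad \|A\|<1,\quad DN(0)=0 .
\]
Lemma~\ref{lem:rest} gives $N(0,y)=0$.
Let $\theta=(1-\|A\|)/5$, and choose a ball around the origin on which $N$ is $\theta$-Lipschitz, so that $|N(\xi,y)|\le\theta|\xi|$ there.
Let $\mathcal S$ be the set of points whose orbit $(\xi_k,y_k)$ under $F$ stays in this ball and tends to zero. Such orbits satisfy
\begin{equation}\label{eq:decay}
|\xi_k|\le(1-4\theta)^k|\xi_0|,\qquad |y_k|\le\theta\sum_{i\ge k}|\xi_i|\le(1-4\theta)^k|\xi_0| .
\end{equation}
If two of them satisfy $|\xi_k-\xi_k'|<|y_k-y_k'|$, then
\[
|\xi_{k+1}-\xi'_{k+1}|\le(1-3\theta)|y_k-y_k'|<(1-2\theta)|y_k-y_k'|\le|y_{k+1}-y'_{k+1}| .
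\]
By induction, $|\xi_0-\xi_0'|<|y_0-y_0'|$ would imply $|y_k-y_k'|\ge(1-2\theta)^k|y_0-y_0'|$, contradicting~\eqref{eq:decay}.
Thus $\mathcal S$ is the graph of a Lipschitz function over a subset of $\R^m$. Since $m<n$, it is a null set.

A closed-loop trajectory converging to the origin has $x(k\delta)\in\mathcal S$ for some $k$.
By $k$ applications of Lemma~\ref{lem:null}, its initial state lies in a null set depending only on $k$.
Outside the union of these null sets, the offset, which exists by Lemma~\ref{lem:descent}, is positive.
\end{proof}

In other words, if the initial pose is drawn from any probability density, the vehicle misses the setpoint with probability one.
The size of the error depends on the Lie brackets of the system, which are examined next.

\section{Homogeneous approximation over long horizons}\label{sec:approx}

Assumptions (A1)--(A3) hold in this section and the next. From now on, constants are independent of $T$.

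\subsection{Tools from sub-Riemannian geometry}

Let $\Delta^s$ be the span of the values at the origin of all Lie brackets of length at most $s$, so that $\Delta^1=\operatorname{im}G(0)$.
The degree of non-holonomy is the smallest $r$ with $\Delta^r=\R^n$. By (A2), $r\ge2$.
The weight $w_j$ is the smallest $s$ with $j\le\dim\Delta^s$.
Rotate the normalized state space so that each $\Delta^s$ is spanned by the first $\dim\Delta^s$ unit vectors. Then, as before, $G(0)=\left[\begin{smallmatrix}B_0\\0\end{smallmatrix}\right]$.

A smooth function has \emph{order} at least $s$ if all its iterated Lie derivatives along fewer than $s$ input vector fields, including the function itself, vanish at the origin.
Local coordinates $z$ are \emph{privileged} if each $z_j$ has order exactly $w_j$.
If $z=x+O(|x|^2)$, it suffices that the order is at least $w_j$, since some bracket of length $w_j$ does not annihilate $z_j$ at the origin.
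The monomial $\prod_j z_j^{k_j}$ has weighted degree $\sum_j w_jk_j$, and the dilations are $\Lambda_\lambda=\operatorname{diag}(\lambda^{w_j})$.
The \emph{nilpotent approximation} retains, in the equation for $z_j$, only the Taylor terms of weighted degree $w_j-1$.
Let $d(x,x')$ be the infimum of $\int|u|\dd t$ over unconstrained inputs steering~\eqref{eq:system} from $x$ to $x'$, and let $\hat d$ be the same distance for the nilpotent approximation.
The following facts hold whether or not the origin is a regular point, see~\cite{Bel96}, \cite[Chs.~1--2]{Jean14}, and~\cite[Chs.~3 and~10]{ABB19}.
\begin{itemize}
\item[(F1)] There are privileged coordinates with $z=x+O(|x|^2)$. In any privileged coordinates, a function has order at least $s$ if and only if its Taylor series contains only monomials of weighted degree at least $s$.
\item[(F2)] The distances $d$ and $\hat d$ are finite and continuous, and $d(x,0)\le C|x|^{1/r}$ near the origin.
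\item[(F3)] In any privileged coordinates, $\lambda^{-1}d(\Lambda_\lambda z,\Lambda_\lambda z')\to\hat d(z,z')$ as $\lambda\downarrow0$, uniformly on compact sets.
\end{itemize}

\subsection{Privileged coordinates adapted to the cost}

A bound on the cost does not bound the length of a trajectory uniformly in $T$, so error estimates in terms of length are of no use here.
The remedy is to choose coordinates in which the cost splits and the unactuated coordinates move only when the state is away from $\Sigma$.

\begin{lem}\label{lem:normal}
There are privileged coordinates $z=(\xi,y)=x+O(|x|^2)$, with $\xi\in\R^m$ and $y=(y_j)_{j>m}$, in which locally $\Sigma=\{\xi=0\}$ and
\begin{equation}\label{eq:normal}
|x|^2=|\xi|^2+q(y),\qquad \dot\xi=B(z)u,\qquad \dot y=g(z)[\xi,\dot\xi] .
\end{equation}
Here $q$, $B$, and $g$ are smooth, $q(y)=|y|^2+O(|y|^3)$, $B(0)=B_0$, and $g_j(z)$ is a bilinear form whose coefficients have order at least $w_j-2$.
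\end{lem}

\begin{proof}
Let $\bar\xi=B_0^{-\mathsf T}G(x)\tran x$, and let $\bar y$ consist of the last $n-m$ coordinates from (F1). Near the origin, define
\[
\bar f=(D\bar y\,G)(D\bar\xi\,G)^{-1},\qquad y=\bar y-\bar f\bar\xi .
\]
Row $j$ of $\bar f$ has order at least $w_j-1\ge1$. Hence, $y_j$ has order at least $w_j$, and $(\bar\xi,y)=x+O(|x|^2)$.
The Lie derivatives $X_iy=-(X_i\bar f)\bar\xi$ vanish on $\Sigma=\{\bar\xi=0\}$.
Thus, on $\Sigma$, the $X_i$ span exactly the $\bar\xi$-directions of the coordinates $(\bar\xi,y)$.
They also annihilate $|x|^2$ there, by the definition of $\Sigma$.
Taylor's formula in $\bar\xi$ therefore gives $|x|^2=q(y)+\bar\xi\tran H\bar\xi$, with $q$ as claimed and a smooth symmetric matrix $H$ satisfying $H(0)=I$.

Put $\xi=H^{1/2}\bar\xi$, $B=D\xi\,G$, and $f=(Dy\,G)B^{-1}$.
Then $(\xi,y)$ are privileged coordinates, $\dot y=f(\xi,y)\dot\xi$, $f(0,y)=0$, and row $j$ of $f$ has order at least $w_j-1$.
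Writing $f(\xi,y)=\sum_i\xi_i\int_0^1(\partial_{\xi_i}f)(s\xi,y)\dd s$ defines $g$, and (F1) gives the order of its coefficients.
\end{proof}

Let $\hat g_j$ be the part of $g_j$ of weighted degree $w_j-2$. With state $(\alpha,\hat\eta)$ and input $v$, the nilpotent approximation reads
\begin{equation}\label{eq:nilpotent}
\dot\alpha=B_0v,\qquad \dot{\hat\eta}=\hat g(\alpha,\hat\eta)[\alpha,\dot\alpha] .
\end{equation}
For a trajectory on $[0,S]$ starting at the origin, put $\omega=\int_0^S|\alpha||\dot\alpha|\dd t$.
Then $|\alpha|^2\le2\omega$. Since $\hat g_j$ is a weighted homogeneous polynomial in coordinates of weight at most $w_j-2$, induction on the weight gives
\begin{equation}\label{eq:weights}
|\hat\eta_j(t)|\le C\omega^{w_j/2},
\end{equation}
with $C$ independent of $S$ and of the trajectory.
The approximation error is also controlled by $\omega$ alone, in analogy with rough path estimates~\cite{Lyo98}. Below, $\Lambda_\lambda$ also denotes the restriction of the dilation to the $y$-coordinates.

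\begin{lem}\label{lem:compare}
For each $M>0$, there are $C,\eps_0>0$ with the following property.
Let $0<\eps\le\eps_0$ and $|y_0|\le M\eps^r$. Let $(\alpha,\hat\eta)$ solve~\eqref{eq:nilpotent} from the origin on an arbitrary interval $[0,S]$, with $\omega\le M$.
Then the solution of $\dot y=g(\xi,y)[\xi,\dot\xi]$, $y(0)=y_0$, along $\xi=\eps\alpha$ exists on $[0,S]$, and $\eta=\Lambda_{1/\eps}(y-y_0)$ satisfies
\[
|\eta-\hat\eta|\le C\eps\omega,\qquad |\eta|\le C\omega,\qquad |y-y_0|\le C\eps^2\omega .
\]
\end{lem}

\begin{proof}
The rescaled variable obeys
\[
\dot\eta_j=\eps^{2-w_j}g_j(\eps\alpha,\,y_0+\Lambda_\eps\eta)[\alpha,\dot\alpha].
\]
For bounded $(\alpha,\eta)$, omitting $y_0$ changes the coefficient by $O(\eps^{2-w_j+r})=O(\eps^2)$.
By Taylor's formula, the coefficient therefore equals $\hat g_j(\alpha,\eta)+O(\eps)$.
The pair $(\alpha,\hat\eta)$ is bounded in terms of $M$ by~\eqref{eq:weights}. Thus, as long as $|\eta-\hat\eta|\le1$,
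\[
|\dot\eta-\dot{\hat\eta}|\le C\big(|\eta-\hat\eta|+\eps\big)|\alpha||\dot\alpha| .
\]
Gronwall's inequality gives $|\eta-\hat\eta|\le C\eps\omega\exp(CM)$.
For small $\eps$, this is less than one, so the solution stays in the coordinate domain and the estimate holds on all of $[0,S]$.
The other two bounds follow from~\eqref{eq:weights} and $w_j\ge2$.
\end{proof}

\subsection{Maneuver costs of the nilpotent approximation}

For general $Q$ and $R$, the directions that are hardest to control form the non-trivial subspace
\[
\mathcal H=\{h\in\R^n:\ h\tran Qv=0\text{ for all }v\in\Delta^{r-1}\}.
\]
Given any privileged coordinates $z(x)$ and $h\in\mathcal H$, put $\hat h=\lim_{\lambda\downarrow0}\Lambda_{1/\lambda}\,z(\lambda^rh)$. The cost of a maneuver with net displacement $h$ is
\begin{equation}\label{eq:W}
W(h)=\inf\int_0^S\Big(\Big|G(0)\int_0^tv\dd s\Big|_Q^2+|v(t)|_R^2\Big)\dd t .
\end{equation}
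The infimum is over all $S\ge0$ and all bounded measurable $v:[0,S]\to\R^m$ that steer the nilpotent approximation from $0$ to $\hat h$.

This definition does not depend on the coordinates.
Indeed, let $x_\lambda$ solve~\eqref{eq:system} from the origin with input $\lambda v$.
The rescaled vector fields converge locally uniformly to the nilpotent ones, so $\Lambda_{1/\lambda}z(x_\lambda)$ converges to the nilpotent trajectory.
By (F3), $v$ steers to $\hat h$ exactly if $d(x_\lambda(S),\lambda^rh)=o(\lambda)$.

In the normalized setting and the coordinates of Lemma~\ref{lem:normal}, $\mathcal H$ is the coordinate subspace of weight $r$, $\hat h=h$, and the integral in~\eqref{eq:W} is $\int_0^S(|\alpha|^2+|v|^2)\dd t$.
By (F2), $W$ is finite. For $s>0$ and some $c>0$,
\begin{equation}\label{eq:Wprops}
W(sh)=s^{2/r}W(h),\qquad W(-h)=W(h),\qquad W(h)\ge c|h|^{2/r}.
\end{equation}
The first identity follows by dilation. The second follows by time reversal, since~\eqref{eq:nilpotent} is invariant under translations in $\mathcal H$. The inequality follows from~\eqref{eq:weights}, since $\omega$ is at most a constant times the cost.
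One more property will be used.
\begin{itemize}
\item[(W)] If trajectories of~\eqref{eq:nilpotent}, each starting at the origin and having a bounded input, have costs $\sigma_k$ and end points converging to $h\in\mathcal H$, then $W(h)\le\liminf_k\sigma_k$.
\end{itemize}
To see this, append to each trajectory a path to $h$ with $|v|=1$. By (F2), the durations of these paths can be chosen to tend to zero, and then so do their costs.

Finally, define
\begin{equation}\label{eq:K}
\mathcal K=\big\{\zeta\in\mathcal H:\ W(h)+|\zeta+h|_Q^2\ge|\zeta|_Q^2\ \text{ for all }h\in\mathcal H\big\},\qquad
\kappa=\max_{\zeta\in\mathcal K}|\zeta|_Q .
\end{equation}
Thus $\mathcal K$ consists of the errors for which no maneuver pays off.
Its defining inequalities are equivalent to
\begin{equation}\label{eq:halfspaces}
-2\zeta\tran Qh\le W(h)+|h|_Q^2 ,
\end{equation}
so $\mathcal K$ is compact, convex, and symmetric.
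Since $2/r\le1$, the right-hand side is at least a positive multiple of $|h|$ by~\eqref{eq:Wprops}.
Hence, $\mathcal K$ is a neighborhood of zero in $\mathcal H$, and $0<\kappa<\infty$.

\section{Steady-state offset based on homogeneous approximation}\label{sec:offset}

Let $\rho_M(T)$ be the largest offset of any closed-loop trajectory with $|x(0)|_Q\le M$.
Each point of $\mathcal E_T$ yields a constant closed-loop trajectory. Therefore, Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:rho}
\rho_M(T)=\max\{|x|_Q:\ x\in\mathcal E_T,\ |x|_Q\le M\}
\end{equation}
for every sampling time $\delta\in(0,T]$.

\begin{thm}\label{thm:offset}
Assume (A1)--(A3), let $r$ be the degree of non-holonomy at the origin, and fix $M>0$. As $T\to\infty$,
\[
T^{\frac{r}{2r-2}}\,\{x\in\mathcal E_T:\ |x|_Q\le M\}\ \longrightarrow\ \mathcal K
\]
in the Hausdorff distance, and
\[
\rho_M(T)=\big(\kappa+o(1)\big)\,T^{-\frac{r}{2r-2}} .
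\]
The same formula holds for the worst offset under any fixed rule for choosing among minimizers. The constant $\kappa>0$, given by~\eqref{eq:K}, does not depend on $M$, $\delta$, or $\mathcal U$.
\end{thm}

\begin{proof}
Put $\eps=T^{-1/(2r-2)}$, so that $T\eps^{2r}=\eps^2$ and the scaling factor in the theorem is $\eps^{-r}$. The coordinates are those of Lemma~\ref{lem:normal}.

\emph{Step 1: The rescaled equilibria are bounded.}
If $x$ and $x'$ are close to the origin, a path between them of length at most $2d(x,x')$ can be traversed in unit time with constant $|u|$. This input is admissible, and its cost is at most
\begin{equation}\label{eq:transfer}
C\big(|x|^2+d(x,x')^2\big).
\end{equation}
Similarly, by (F2), all states with $|x|\le M$ can be steered to the origin in a uniformly bounded time with an admissible input of small constant norm.
By the growth condition, these trajectories are uniformly bounded. Hence, $V_T(x)\le C$ for $|x|\le M$ and large $T$.
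If such an $x$ lies in $\mathcal E_T$, then $T|x|^2\le C$, so $x$ is close to the origin. Now~\eqref{eq:transfer} and (F2) give
\[
T|x|^2=V_T(x)\le C|x|^{2/r},\qquad\text{and thus}\qquad |x|\le C\eps^r .
\]

\emph{Step 2: Every limit point lies in $\mathcal K$.}
Let $x_T\in\mathcal E_T$ and $\eps^{-r}x_T\to\zeta$ along a sequence $T\to\infty$.
Since $\mathcal E_T\subset\Sigma$, the point $x_T$ has coordinates $(0,y_0)$ with $|y_0|\le C\eps^r$.
Moreover, $\Lambda_{1/\eps}(0,y_0)\to\zeta'$, the orthogonal projection of $\zeta$ onto $\mathcal H$.

Fix $h\in\mathcal H$ and a bounded input $v$ on $[0,S]$ that steers~\eqref{eq:nilpotent} from $0$ to $h$ at cost $\sigma$.
Starting at $x_T$, follow $\xi=\eps\alpha$ by means of $u=\eps B(z)^{-1}B_0v$, which is admissible for large $T$.
By Lemma~\ref{lem:compare} and~\eqref{eq:normal}, this costs $\eps^2(\sigma+o(1))$, and the end point satisfies
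\[
|z(S)|=O(\eps^2),\qquad \Lambda_{1/\eps}z(S)\to\zeta'+h .
\]
By (F3), its distance $d$ to the point with coordinates $\eps^r(\zeta'+h)=\Lambda_\eps(\zeta'+h)$ is $o(\eps)$.
By~\eqref{eq:transfer}, this point is reached in one more time unit at cost $o(\eps^2)$.
Resting there for the remaining time costs at most $\eps^2(|\zeta'+h|^2+o(1))$.
Standing still at $x_T$ is optimal and costs $\eps^2(|\zeta|^2+o(1))$. Passing to the limit and then taking the infimum over $v$ gives
\[
|\zeta|^2\le W(h)+|\zeta'+h|^2 .
\]
The choice $h=0$ forces $\zeta=\zeta'$, and hence $\zeta\in\mathcal K$.

\emph{Step 3: Interior points of $\mathcal K$ yield equilibria.}
Fix $\zeta\in\mathcal K$ and $\vartheta\in(0,1)$. Let $x_T$ be the point with coordinates $(0,y_0)=\eps^r\vartheta\zeta$.
The claim is that $u\equiv0$ is the unique minimizer at $x_T$ for all large $T$.

Suppose instead that, along a sequence $T\to\infty$, there are non-zero minimizers $u$.
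Their costs are at most $Tq(y_0)=O(\eps^2)$.
By~\eqref{eq:confine}, their trajectories satisfy $|x(t)|=O(\eps)$ and thus stay in the coordinate domain. Put
\[
\alpha=\xi/\eps,\qquad v=B_0^{-1}\dot\alpha,\qquad \sigma=\int_0^T\big(|\alpha|^2+|v|^2\big)\dd t>0 .
\]
Each $v$ is bounded by~\eqref{eq:projection}, and $|u|^2=\eps^2(1+O(\eps))|v|^2$.
Hence, $\sigma$ is bounded, and Lemma~\ref{lem:compare} applies with $S=T$ and $\omega\le C\sigma$. Let $\eta$ and $\hat\eta$ be as in that lemma. Define
\[
\varphi(t)=\sqrt T\,|\alpha(t)|^2+\eps^{-2r}q(y(t)) .
\]
By~\eqref{eq:normal} and $\eps^{-2}=\eps^{-2r}/T$,
\[
\eps^{-2}J_T(x_T,u)=\int_0^T\Big((1-T^{-1/2})|\alpha|^2+(1+O(\eps))|v|^2\Big)\dd t+\frac1T\int_0^T\varphi\dd t .
\]
Let $t_*$ minimize $\varphi$, and mark values at $t_*$ by an asterisk. Comparison with the zero input gives
\begin{equation}\label{eq:first}
(1-o(1))\,\sigma+\sqrt T\,|\alpha_*|^2+\eps^{-2r}\big(q(y_*)-q(y_0)\big)\le0 .
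\end{equation}
In particular, $q(y_*)\le q(y_0)$, so $|y_*|\le C\eps^r$.
Thus the components of $\eta_*$ of weight less than $r$ are $O(\eps)$.
Let $h\in\mathcal H$ be the part of $\eta_*$ of weight $r$. By Lemma~\ref{lem:compare},
\[
|h|\le C\sigma,\qquad |y_*-y_0|\le C\eps^2\sigma .
\]
The gradient of $q(y)-|y|^2$ is $O(\eps^{2r})$ on the segment from $y_0$ to $y_*$. Therefore,
\[
\eps^{-2r}\big(q(y_*)-q(y_0)\big)\ge\eps^{-2r}\big(|y_*|^2-|y_0|^2\big)-C\eps^2\sigma
\ge2\vartheta\,\zeta\tran h+|h|^2-C\eps^2\sigma ,
\]
and~\eqref{eq:first} becomes
\begin{equation}\label{eq:key}
(1-o(1))\,\sigma+\sqrt T\,|\alpha_*|^2+|h|^2\le-2\vartheta\,\zeta\tran h .
\end{equation}
The right-hand side is $O(\sigma)$, so $|\alpha_*|^2=o(\sigma)$.
Pass to a subsequence with $\sigma\to\sigma_\infty$. There are three cases.

(a) Suppose that $\sigma_\infty>0$. Along a further subsequence, $h\to h_\infty\in\mathcal H$, and then $(\alpha_*,\hat\eta_*)\to h_\infty$ by Lemma~\ref{lem:compare}.
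Property (W), applied on $[0,t_*]$, gives $W(h_\infty)\le\sigma_\infty$. By~\eqref{eq:key} and~\eqref{eq:halfspaces},
\[
\sigma_\infty+|h_\infty|^2\le-2\vartheta\,\zeta\tran h_\infty\le\vartheta\big(\sigma_\infty+|h_\infty|^2\big),
\]
which contradicts $\vartheta<1$.

(b) Suppose that $\sigma_\infty=0$ and $r\ge3$. Then~\eqref{eq:weights} and Lemma~\ref{lem:compare} give $|h|\le C(\sigma^{r/2}+\eps\sigma)=o(\sigma)$. This contradicts~\eqref{eq:key}.

(c) Suppose that $\sigma_\infty=0$ and $r=2$. Along a further subsequence, $h/\sigma\to h_\infty$.
Dilate the trajectory $(\alpha,\hat\eta)$ on $[0,t_*]$ by $\Lambda_{1/\sqrt\sigma}$.
The result has cost at most one, and its end point $(\alpha_*/\sqrt\sigma,\hat\eta_*/\sigma)$ converges to $h_\infty$ by Lemma~\ref{lem:compare}.
Hence, $W(h_\infty)\le1$ by (W).
Inserting $sh_\infty$ into~\eqref{eq:halfspaces}, dividing by $s$, and letting $s\downarrow0$ gives $-2\zeta\tran h_\infty\le W(h_\infty)\le1$.
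Dividing~\eqref{eq:key} by $\sigma$ now yields $1\le\vartheta$, again a contradiction. This proves the claim.

\emph{Step 4: Conclusion.}
By Steps~1 and~2, the rescaled sets eventually lie in any given neighborhood of $\mathcal K$.
By Step~3, the distance from each point $\vartheta\zeta$ to the rescaled sets tends to zero.
These points are dense in the compact set $\mathcal K$ and distance functions are $1$-Lipschitz, so the convergence is uniform on $\mathcal K$.
This proves Hausdorff convergence, and~\eqref{eq:rho} gives the formula for $\rho_M$.
Since the minimizers in Step~3 are unique, the lower bound holds under every selection rule.
\end{proof}

The exponent has a simple mechanical meaning.
A maneuver of amplitude $\eps$ costs about $\eps^2$ and corrects an error of about $\eps^r$ in the hardest direction.
Over the horizon, this saves about $T\eps^{2r}$.
The controller gives up when the saving falls below the cost, which happens at $\eps^r\approx T^{-r/(2r-2)}$.

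\section{Application to wheeled vehicles}\label{sec:vehicles}

The four vehicles studied in~\cite{REKE22} have bounded, smooth, linearly independent input vector fields and satisfy the Lie algebra rank condition.
Hence, Theorems~\ref{thm:ae} and~\ref{thm:offset} apply for all weights and input sets allowed by (A1).
The brackets and degrees of non-holonomy used below are those computed in~\cite{REKE22}.
In each case, $\mathcal H$ is a line and $\mathcal K$ is a segment.
If $h_0$ spans $\mathcal H$, $|h_0|_Q=1$, and $r\ge3$, then~\eqref{eq:Wprops} and~\eqref{eq:halfspaces} give
\begin{equation}\label{eq:kappa}
\kappa=\frac12\min_{s>0}\big(s^{2/r-1}W(h_0)+s\big)=\frac{r-1}{r-2}\Big(\frac{r-2}{r}\,W(h_0)\Big)^{\frac{r}{2r-2}} .
\end{equation}
For $r=2$, App.~\ref{app:two} describes $\mathcal K$ by a matrix inequality.

\subsection{Unicycle}

Here $X_1=(\cos x_3,\sin x_3,0)\tran$, $X_2=(0,0,1)\tran$, and $[X_1,X_2](0)=(0,-1,0)\tran$. Thus $r=2$, and $\mathcal H$ is spanned by $Q^{-1}(0,1,0)\tran$.
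With $\mu_1,\mu_2$ the eigenvalues of $R^{-1}G(0)\tran QG(0)$, Condition~\eqref{eq:twoinputs} yields
\[
\lim_{T\to\infty}T\rho_M(T)=\sqrt{(Q^{-1})_{22}\det R}\;\big(\sqrt{\mu_1}+\sqrt{\mu_2}\big).
\]
For diagonal weights, the worst remaining lateral error is therefore asymptotic to
\[
\frac{\sqrt{Q_{11}R_{22}}+\sqrt{Q_{33}R_{11}}}{Q_{22}\,T},
\]
which is $2/T$ for unit weights.

\subsection{Kinematic car}

For the front-wheel driven car with wheelbase $\ell$,
\[
X_1=\big(\cos x_3\cos x_4,\ \sin x_3\cos x_4,\ \ell^{-1}\sin x_4,\ 0\big)\tran,\qquad X_2=(0,0,0,1)\tran .
\]
At the origin, $\Delta^2=\{x_2=0\}$ and $r=3$. By~\eqref{eq:kappa},
\[
\lim_{T\to\infty}T^{3/4}\rho_M(T)=2\,\big(W(h_0)/3\big)^{3/4}.
\]
The rescaled equilibria concentrate along $Q^{-1}(0,1,0,0)\tran$, which is the parallel parking direction if $Q$ is diagonal.

\subsection{Unicycle with one or two trailers}

Trailers with hitch lengths $\ell_1$ and $\ell_2$ add the equations
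\[
\dot x_4=\ell_1^{-1}\sin(x_3-x_4)\,u_1,\qquad \dot x_5=\ell_2^{-1}\cos(x_3-x_4)\sin(x_4-x_5)\,u_1
\]
to the unicycle.
With one trailer, $r=3$, the line $\mathcal H$ is spanned by $Q^{-1}(0,1,0,-\ell_1)\tran$, and the worst offset is again of exact order $T^{-3/4}$.
With two trailers, $r=4$, the line $\mathcal H$ is spanned by $Q^{-1}(0,1,0,-\ell_1,-\ell_2)\tran$, and
\[
\lim_{T\to\infty}T^{2/3}\rho_M(T)=\tfrac32\,\big(W(h_0)/2\big)^{2/3}.
\]
Asymptotically, a tenfold gain in worst-case accuracy thus requires a horizon $10$ times as long for the unicycle, about $21.5$ times as long for the car or one trailer, and about $31.6$ times as long for two trailers.

\section{Conclusions}

Under (A1) and (A2), MPC with quadratic costs and no terminal ingredients misses the setpoint from almost every initial state.
Under the additional rank condition (A3), a longer horizon reduces the worst error at an exact algebraic rate, which becomes slower as the degree of non-holonomy grows.
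This quantifies what is gained by the tailored costs of~\cite{CGW20,REKE22,KKB26}, which achieve local asymptotic stability with a finite horizon.

Some questions remain open.
Theorem~\ref{thm:offset} concerns the worst initial state for each horizon and does not determine the decay of the offset for a fixed initial state.
For $r\ge3$, the constant is characterized by the variational problem~\eqref{eq:W} but has not been evaluated in closed form.
Finally, terminal costs, piecewise constant input parametrizations, and models with inertia are not covered by the proofs given here.

\appendix
\section{The limit set for degree of non-holonomy two}\label{app:two}

Let $r=2$. For $\zeta\in\mathcal H$, define
\[
P=G(0)\tran QG(0),\qquad \Omega_{ij}(\zeta)=\zeta\tran Q\,[X_i,X_j](0),
\]
where $[X_i,X_j]=DX_jX_i-DX_iX_j$. The following calculation shows that
\begin{equation}\label{eq:frequency}
\mathcal K=\big\{\zeta\in\mathcal H:\ P+\nu^2R+\mathrm i\nu\,\Omega(\zeta)\succeq0\ \text{ for all }\nu\in\R\big\}.
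\end{equation}

Since $W$ is now positively homogeneous of degree one,~\eqref{eq:halfspaces} holds for all $h$ exactly if $W(h)+2\zeta\tran Qh\ge0$ for all $h$.
A bounded input $v$ on $[0,S]$ is a competitor in~\eqref{eq:W} for some $h\in\mathcal H$ exactly if its primitive $a(t)=\int_0^tv\dd s$ satisfies $a(S)=0$.
In that case, $\int_0^Sa_i\dot a_j\dd t$ is antisymmetric in $i$ and $j$, and a second-order expansion of~\eqref{eq:system} with input $\lambda v$ gives
\[
x_\lambda(S)=\frac{\lambda^2}{2}\sum_{i,j}[X_i,X_j](0)\int_0^Sa_i\dot a_j\dd t+O(\lambda^3).
\]
Applying $\Lambda_{1/\lambda}$ in the coordinates of Lemma~\ref{lem:normal} shows that $h$ is the $Q$-orthogonal projection onto $\mathcal H$ of the coefficient of $\lambda^2$.
Hence, $2\zeta\tran Qh=\int_0^Sa\tran\Omega(\zeta)\dot a\dd t$. It follows that $\zeta\in\mathcal K$ if and only if
\[
\int_\R\big(a\tran Pa+\dot a\tran R\dot a+a\tran\Omega(\zeta)\dot a\big)\dd t\ge0
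\]
for all compactly supported Lipschitz functions $a:\R\to\R^m$.
These functions are dense in $H^1(\R,\R^m)$, so Plancherel's theorem gives~\eqref{eq:frequency}.

For two inputs, let $\mu_1,\mu_2>0$ be the eigenvalues of $R^{-1}P$.
The Hermitian matrix in~\eqref{eq:frequency} has a positive diagonal and the determinant
\[
\det R\,(\mu_1+\nu^2)(\mu_2+\nu^2)-\nu^2\,\Omega_{12}(\zeta)^2 .
\]
The minimum of $(\mu_1+\nu^2)(\mu_2+\nu^2)/\nu^2$ over $\nu\ne0$ is $(\sqrt{\mu_1}+\sqrt{\mu_2})^2$. Consequently, $\zeta\in\mathcal H$ lies in $\mathcal K$ if and only if
\begin{equation}\label{eq:twoinputs}
\big|\zeta\tran Q\,[X_1,X_2](0)\big|\le\sqrt{\det R}\;\big(\sqrt{\mu_1}+\sqrt{\mu_2}\big).
\end{equation}

\end{document}
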